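\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\Xset}{\mathsf X}
\newcommand{\Yset}{\mathsf Y}
\newcommand{\Zset}{\mathsf Z}
\newcommand{\Uset}{\mathsf U}
\newcommand{\rset}{\mathbb R}
\newcommand{\zset}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\PE}{\mathbb E}
\newcommand{\rme}{\mathrm e}
\newcommand{\rmd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\mcf}{\mathcal F}
\newcommand{\dtv}{\mathrm d_{\mathrm{TV}}}
\newcommand{\dbl}{\mathrm d_{\mathrm{BL}}}
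\newcommand{\ug}{\underline g}
\newcommand{\bw}{\mathbf w}
\newcommand{\be}{\mathbf e}

\begin{document}

\title[Observation-driven models with jumps]{General-order observation-driven models: ergodicity and mixing without continuity in the hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The ergodic theory of integer-valued observation-driven models rests on the continuity of the link function and of the observation kernel in the hidden variables. We prove an ergodicity theorem for models of any order $(p,q)$ in which both may jump. It contains the theorem of Sim, Douc and Roueff, shows that their Feller assumption is superfluous, and adds geometric $\beta$-mixing to their conclusion. Jumps are controlled by a small-ball bound on the hidden variable. For piecewise linear count models we prove this bound whenever one scaling parameter avoids a set of Hausdorff dimension zero. This set depends neither on the thresholds nor on the kernel, and it cannot be taken empty in general. As an application, we obtain a unique and mixing stationary solution for INGARCH$(p,q)$ models whose regime is selected by the hidden intensity.
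\end{abstract}

\maketitle

\section{Introduction}

Observation-driven models (ODMs), in the terminology of \cite{cox}, describe a time series through a hidden variable that is updated deterministically from past observations. The GARCH model \cite{bollerslev} and its integer-valued relatives \cite{ferland,frt} are the best known instances. With count data, the hidden chain started from a given point can visit only countably many states. It is therefore typically not $\varphi$-irreducible, and its ergodicity has to be proved by other means.

First-order models were treated in \cite{neumann,wmh,ddm}. Sim, Douc and Roueff \cite[Theorem~8]{sdr} proved the existence and uniqueness of a stationary solution at any order $(p,q)$, under contraction, Feller, drift, positivity and coupling conditions. Their theorem gives no rate. Under a one-step contraction in the hidden variables and a global bound on the total variation between conditional laws, Doukhan and Neumann \cite{dn} obtained $\beta$-mixing at the rate $\rme^{-c\sqrt n}$, also at order $(p,q)$. Their coupling was extended to random environments in \cite{dnt}. Recently, Lu and Zhu \cite{luzhu} reached a geometric rate for softplus models of order $(1,1)$.

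All these results require the model to be continuous in its hidden variables. Thresholds are allowed in \cite{wmh,ddm,wang,dn,dnt}, but they are placed on observed quantities. This leaves out a Poisson autoregression whose coefficients change when the intensity crosses a level, or a negative binomial model whose dispersion jumps with its mean. To our knowledge, no general ergodicity theorem covers such models. The quasi-Feller theory of \cite{attali} treats discontinuous autoregressions whose noise has a density. For iterated function systems with piecewise constant probabilities, an existence result is given in \cite{jaroszewska}; see \cite[Section~8.3]{survey} for a survey of that question.

We address the following two problems.
\begin{enumerate}[label=\alph*)]
\item\label{pb:a} Prove an ergodicity theorem, with a rate, that contains the one of \cite{sdr} and allows jumps in the link function and in the observation kernel.
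\item\label{pb:b} Check its assumptions for count models, wherever the jumps are located.
\end{enumerate}
Theorem~\ref{thm:main} answers Problem~\ref{pb:a}. In it, continuity is replaced by the requirement that the chain started from one reachable point seldom comes very close to a jump. When there is no jump, it yields geometric $\beta$-mixing under five of the six assumptions of \cite{sdr}; see Corollary~\ref{cor:sdr}.

Problem~\ref{pb:b} is the harder one. The hidden variable has no density, and the jumps affect the law of the observations, so the model may steer its hidden variable towards a threshold. This does happen, and there may then be no stationary solution (Example~\ref{ex:none}). Theorem~\ref{thm:ball} shows that for piecewise linear links it can happen only when a scaling parameter lies in a set of Hausdorff dimension zero. One such set serves for all thresholds and all kernels. We apply both theorems to INGARCH$(p,q)$ models with hidden thresholds, for which we also give explicit rational parameters with a geometric rate.

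Several ingredients are borrowed. Driving two copies by the same observations is the method of \cite{ddm,dn,sdr}, and related couplings give exponential rates for continuous systems in \cite{hms,kapica}. The weighted seminorm of Section~\ref{sec:proof:main} is that of Hairer and Mattingly \cite{hm}. Comparing a contraction rate with the speed of approach to a singular set is standard in dynamics \cite{ks}. Discarding parameters close to the roots of many polynomials is familiar from the study of self-similar measures \cite{hochman}. Deterministic piecewise contractions are studied for almost every threshold in \cite{npr}. The main new ingredient is the proof of the small-ball bound, which uses no regularity of the kernel or of the switching rule.

Section~\ref{sec:def} sets up the models and presents the examples. The general theorems are stated in Section~\ref{sec:general} and proved in Section~\ref{sec:proofs}, with the help of two lemmas collected in Section~\ref{sec:lemmas}.

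\section{Definitions and Examples}\label{sec:def}

\subsection{Models of order $(p,q)$ and switching links}

We write $u_{k:l}=(u_k,\dots,u_l)$. The letters $C$ and $c$ denote positive constants that may change from line to line. For probability measures $\xi,\xi'$, we set $\dtv(\xi,\xi')=\sup_A|\xi(A)-\xi'(A)|$. We let $\dbl(\xi,\xi')$ be the supremum of $|\xi f-\xi'f|$ over all $1$-Lipschitz functions $f$ with values in $[0,1]$.

\begin{definition}[ODM$(p,q)$]\label{def:odm}
Let $\Xset$ and $\Uset$ be complete separable metric spaces, and endow $\Zset=\Xset^p\times\Uset^{q-1}$ with the maximum metric $d$. Let $\nu$ be a $\sigma$-finite measure on a measurable space $\Yset$. Consider measurable maps $\Upsilon:\Yset\to\Uset$ and $\psi:\Zset\times\Uset\to\Xset$, and a probability kernel $G(z;\rmd y)=g(z;y)\nu(\rmd y)$ with $g$ jointly measurable. The associated ODM$(p,q)$ is defined for $k\ge0$ by
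\[
Y_k\mid\mcf_k\sim G(Z_k;\cdot),\qquad U_k=\Upsilon(Y_k),\qquad X_{k+1}=\psi(Z_k,U_k),
\]
where $Z_k=(X_{(k-p+1):k},U_{(k-q+1):(k-1)})$ and $\mcf_k=\sigma(Z_0,Y_{0:(k-1)})$.
\end{definition}

This is the model of \cite{sdr}, except that $G$ may depend on all of $Z_k$. We write $Z_{k+1}=\Psi_{Y_k}(Z_k)$. The process $(Z_k)$ is a Markov chain with kernel
\[
Rf(z)=\int f(\Psi_y(z))\,G(z;\rmd y),
\]
and stationary solutions correspond to invariant probability measures of $R$. The symbols $\PP_z$ and $\PP_\pi$ refer to the initial conditions $Z_0=z$ and $Z_0\sim\pi$.

\begin{definition}\label{def:erg}
Let $V:\Zset\to[1,\infty)$ and $\gamma\in(0,1]$. The model is \emph{$(V,\gamma)$-ergodic} if the following statements hold.
\begin{enumerate}[(i)]
\item The kernel $R$ has exactly one invariant probability measure $\pi$. Moreover $\pi V<\infty$, and $(Z_k,Y_k)$ is ergodic under $\PP_\pi$.
\item For all $z\in\Zset$ and $n\ge0$,
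\[
\dbl(R^n(z;\cdot),\pi)+\dtv\big(\PP_z(Y_{n:\infty}\in\cdot),\PP_\pi(Y_{0:\infty}\in\cdot)\big)\le C\,V(z)\,\rme^{-cn^\gamma}.
\]
\item The $\beta$-mixing coefficients of the stationary process $(Y_k)$ satisfy $\beta_Y(n)\le C\rme^{-cn^\gamma}$.
\end{enumerate}
\end{definition}

\begin{definition}[Switching linear ODM]\label{def:switch}
Let $\Yset=\zset_{\ge0}$ with the counting measure, let $\Xset,\Uset$ be closed subsets of $\rset$, and suppose that $|\Upsilon(y)|\le C(1+y)$. An ODM$(p,q)$ is a \emph{switching linear} ODM if
\begin{equation}\label{eq:switch}
X_{t+1}=\omega_{r_t}+\sum_{i=1}^p\tau^i a_{r_t,i}\,X_{t+1-i}+\sum_{j=1}^q b_{r_t,j}\,U_{t+1-j},\qquad r_t=r(Z_t),
\end{equation}
for a measurable \emph{regime map} $r:\Zset\to\{1,\dots,K\}$, real \emph{coefficients} $\omega_r,a_{r,i},b_{r,j}$ and a \emph{scale} $\tau>0$.
\end{definition}

The scale multiplies the autoregressive roots of every regime by $\tau$. It places each piecewise linear link in a one-parameter family.

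\subsection{Three examples}

\subsubsection{INGARCH model with hidden thresholds}

\begin{example}\label{ex:ingarch}
In Definition~\ref{def:switch}, take $\Upsilon(y)=y$ and non-negative coefficients, with $\omega_r$, $a_{r,1}$, $a_{r,p}$ and $b_{r,1}$ positive for all $r$. Let $\Uset=\zset_{\ge0}$ and $\Xset=[\min_r\omega_r,\infty)$. Cut $\Xset$ at $K-1$ \emph{thresholds} into consecutive intervals $I_1,\dots,I_K$. Fix a delay $k_0\in\{0,\dots,p-1\}$, and set $r_t=r$ when $X_{t-k_0}\in I_r$. The conditional law of $Y_t$ is $G(X_t;\cdot)$, where $G$ satisfies the following conditions.
\begin{enumerate}[label=(\textsf{G}-\arabic*)]
\item\label{G1} The mean of $G(x;\cdot)$ is at most $x$.
\item\label{G2} For each $y$, the function $g(\cdot;y)$ is bounded away from zero on bounded sets.
\item\label{G3} There are a constant $L_G$ and a finite measure $\mu_G$ on $\Xset$ such that, for $x\le x'$,
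\[
\dtv(G(x;\cdot),G(x';\cdot))\le L_G\,(x'-x)+\mu_G([x,x']).
\]
\end{enumerate}
\end{example}

\begin{theorem}\label{thm:ingarch}
In Example~\ref{ex:ingarch}, suppose that
\begin{equation}\label{eq:stab}
\max_{1\le r\le K}\sum_{i=1}^p\tau^ia_{r,i}<1\qquad\text{and}\qquad\sum_{i=1}^p\tau^ia_{K,i}+\sum_{j=1}^qb_{K,j}<1,
\end{equation}
and let $V_0(z)=1+|z|_\infty$. The following assertions hold for every choice of the thresholds, of the delay and of the kernel.
\begin{enumerate}[label=(\roman*)]
\item\label{it:generic} The model is $(V_0,1/4)$-ergodic if $\tau\notin E$. Here $E\subset(0,\infty)$ is a set of Hausdorff dimension zero that depends only on the coefficients.
\item\label{it:rat1} The model is $(V_0,1)$-ergodic if $K=1$ and all the numbers $\tau^ia_{1,i}$ and $b_{1,j}$ are rational.
\item\label{it:rat2} The model is $(V_0,1)$-ergodic if $p=q=1$, all the numbers $\omega_r$, $\tau a_{r,1}$, $b_{r,1}$ are rational, and, in lowest terms, some prime divides the denominator of $\tau a_{K,1}$ but none of the numerators of the $\tau a_{r,1}$.
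\end{enumerate}
\end{theorem}

Section~\ref{sec:proof:ingarch} contains the proof.

\begin{remark}
\begin{enumerate}[(1)]
\item If $G(x;\cdot)$ is the mixed Poisson law with parameter $x\zeta$, where $\zeta$ has a law $\Gamma_x$ of mean at most one, then the left-hand side in \ref{G3} is at most $|x-x'|+\dtv(\Gamma_x,\Gamma_{x'})$. Thus Example~\ref{ex:ingarch} covers the Poisson kernel. It covers the negative binomial kernel with mean $x$ whose shape is any function of $x$ of bounded variation, bounded away from zero. It also covers the zero-inflated Poisson kernel whose inflation probability has bounded variation and is bounded away from one. The jumps of these functions may be dense.
\item The second inequality in \eqref{eq:stab} concerns only the upper regime. For $K=1$ it is the condition of \cite[Theorem~5]{sdr}, once their hidden variable is rescaled to be the conditional mean.
\item We do not know whether any value of $\tau$ has to be excluded in Example~\ref{ex:ingarch}, and we do not claim that the exponent $1/4$ is optimal. Likelihood inference for these models is not considered here.
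\end{enumerate}
\end{remark}

\subsubsection{Two models that are not ergodic}

In the next two examples, $\Xset=\rset$ and the $Y_t$ are independent and uniform on $\{0,1\}$. Each regime is a contraction, and a run of zeros drives every bounded set towards the point $0$.

\begin{example}[No stationary solution]\label{ex:none}
Let
\[
X_{t+1}=\tau X_t+Y_t-\tfrac12\one\{X_t>1\},\qquad\tau=\tfrac12.
\]
From any initial point the chain almost surely enters $(0,1)\cup(1,2)$, and it never leaves this set. There the fractional part of $X_t$ is positive and is halved at each step. Hence no probability measure is invariant.
\end{example}

\begin{example}[Several stationary solutions]\label{ex:two}
Let $X_{t+1}=X_t/2+Y_t$ if $X_t\ge0$, and $X_{t+1}=X_t/2-Y_t$ otherwise. The uniform laws on $(0,2)$ and on $(-2,0)$ are both invariant.
\end{example}

\section{General Results}\label{sec:general}

\subsection{Preliminaries}

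Our assumptions involve two objects. The first is a measurable function $\ug$ on $\Zset^2\times\Yset$ such that
\[
0\le\ug(z,z';y)\le g(z;y)\wedge g(z';y).
\]
It defines a sub-Markov kernel $Q$ on $\Zset^2$ and its defect $\kappa$ by
\[
Qf(z,z')=\int f(\Psi_y(z),\Psi_y(z'))\,\ug(z,z';y)\,\nu(\rmd y),\qquad\kappa=1-Q1.
\]
Thus $Q$ moves two copies of the chain with a common observation, and abandons the attempt with probability $\kappa$. The two marginals of $Q^n((z,z');\cdot)$ are bounded above by $R^n(z;\cdot)$ and $R^n(z';\cdot)$.

The second object describes the jumps. It is a family $(D_i)_{i\in\mathsf I}$ of non-empty closed subsets of $\Zset$, indexed by a finite measure space $(\mathsf I,\mu)$, such that $(z,i)\mapsto d(z,D_i)$ is measurable. We set
\[
J(z,\delta)=\mu\{i:\ d(z,D_i)\le\delta\},\qquad\delta\ge0.
\]
This is the total size of the jumps within distance $\delta$ of $z$. A model without jumps corresponds to $\mu=0$.

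\subsection{Ergodicity}

Fix $z_*\in\Zset$ and $\gamma\in(0,1]$. The first two assumptions are a drift condition and a reachability condition.
\begin{enumerate}[label=(\textsf{H}-\arabic*),series=H]
\item\label{H1} There are a measurable $V:\Zset\to[1,\infty)$, $\lambda\in(0,1)$ and $\beta>0$ such that $RV\le\lambda V+\beta$.
\item\label{H2} For every $M$ and every open ball $B$ centred at $z_*$, there are $N\ge1$ and $\varepsilon>0$ such that $R^N(z;B)\ge\varepsilon$ whenever $V(z)\le M$.
\end{enumerate}
The next two state that coupled copies approach each other, and that the coupling is unlikely to fail unless a jump is near.
\begin{enumerate}[resume*=H]
\item\label{H3} There are $C_0\ge1$ and $\rho\in(0,1)$ such that, for all $z,z'$ and $n$, the measure $Q^n((z,z');\cdot)$ is carried by the pairs at distance at most $C_0\rho^nd(z,z')$.
\item\label{H4} There is a measurable $W:\Zset^2\to[0,\infty)$, with $W(z,\cdot)$ bounded near $z$ for every $z$, such that
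\[
\kappa(z,z')\le d(z,z')\,W(z,z')+J(z,d(z,z')).
\]
Moreover, there are $\rho_1<1/\rho$ and $n_0$ such that $Q^nW(z_*,z)\le C\rho_1^n$ for all $n\ge n_0$ and all $z$ in a neighbourhood of $z_*$.
\end{enumerate}
The last assumption takes the place of continuity.
\begin{enumerate}[resume*=H]
\item\label{H5} We have $J(Z_n,0)=0$, $\PP_{z_*}$-a.s., for every $n\ge0$. Moreover, for all integers $n\ge k\ge0$,
\begin{equation}\label{eq:H5}
\PE_{z_*}\big[J(Z_n,\rme^{-k})\big]\le C\rme^{-ck^\gamma}.
\end{equation}
\end{enumerate}

\begin{remark}
\begin{enumerate}[(1)]
\item Contraction is required only along $Q$. If $\ug$ vanishes on pairs of states in different regimes, then \ref{H3} concerns only trajectories with the same regimes. This is how jumps of the link function are accommodated.
\item Assumption \ref{H5} cannot be omitted. Examples~\ref{ex:none} and~\ref{ex:two} satisfy \ref{H1}--\ref{H4} with $V(x)=1+|x|$, $z_*=0$, $\ug=g\,\one\{r(z)=r(z')\}$, $W=0$, and a jump of size one at the threshold. Example~\ref{ex:two} even satisfies \eqref{eq:H5}.
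\end{enumerate}
\end{remark}

Here is our main theorem.

\begin{theorem}\label{thm:main}
An ODM$(p,q)$ that satisfies \ref{H1}--\ref{H5} is $(V,\gamma)$-ergodic.
\end{theorem}

It is proved in Section~\ref{sec:proof:main}. Theorem~8 of \cite{sdr} gives a unique stationary solution, with a finite Lyapunov moment, under six conditions labelled (A-3)--(A-8). Among them, (A-5) asks for local compactness, for an integrable local envelope of $g$, and for a Feller property. We recall what we need from the other five in Section~\ref{sec:proof:sdr}, where we prove the following.

\begin{corollary}\label{cor:sdr}
Conditions \textup{(A-3), (A-4), (A-6), (A-7)} and \textup{(A-8)} of \cite{sdr} imply \ref{H1}--\ref{H5} with $\mu=0$ and $\gamma=1$. Hence \cite[Theorem~8]{sdr} holds without \textup{(A-5)}. In addition, the model converges to its stationary solution geometrically fast from every initial point, and the stationary observations are geometrically $\beta$-mixing.
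\end{corollary}

\subsection{Small balls for switching linear models}

To establish \eqref{eq:H5}, we need only two conditions on the kernel. In both, $V$ is the function of \ref{H1}.
\begin{enumerate}[label=(\textsf{S}-\arabic*)]
\item\label{S1} There are $y^0,y^1\in\zset_{\ge0}$ with $\Upsilon(y^0)\ne\Upsilon(y^1)$ such that $g(\cdot;y^0)$ and $g(\cdot;y^1)$ are bounded away from zero on every set $\{V\le M\}$.
\item\label{S2} For some $s>0$, we have $\sum_yy^sg(z;y)\le CV(z)$ for all $z$.
\end{enumerate}

\begin{theorem}\label{thm:ball}
Fix $\Upsilon$ and the coefficients in Definition~\ref{def:switch}, with $a_{r,p}\ne0$ and $b_{r,1}\neq0$ for all $r$. There is a set $E\subset(0,\infty)$ of Hausdorff dimension zero with the following properties. Let $\tau\notin E$, and take any regime map and any kernel for which \ref{H1}, \ref{S1} and \ref{S2} hold.
\begin{enumerate}[label=(\roman*)]
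\item\label{it:ball} For all $z\in\Zset$ and all integers $n\ge k\ge0$,
\begin{equation}\label{eq:ball}
\sup_{x\in\rset}\PP_z\big(|X_n-x|\le\rme^{-k}\big)\le C\,V(z)\,\rme^{-ck^{\gamma}}\qquad\text{with }\gamma=\tfrac14.
\end{equation}
\item\label{it:exist} Suppose also that the sets $\{V\le M\}$ are bounded. Suppose that there is a countable set $\mathsf N\subset\rset$ such that, at every $z$ with no hidden entry in $\mathsf N$, the regime map is locally constant and $G$ is continuous in total variation. Then a stationary solution exists.
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proof:ball}. No contraction is assumed in this theorem, the coefficients may have any signs, and the log-linear choice $\Upsilon(y)=\ln(1+y)$ is allowed. By \ref{it:exist}, the recursion of Example~\ref{ex:none} has a stationary solution for all $\tau\in(0,1)\setminus E$. Hence $1/2\in E$ for its coefficients, and $E$ cannot be taken empty.

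\section{Postponed Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof:main}

Since $\mu$ is finite, $J(z,\delta)$ decreases to $J(z,0)$ as $\delta\downarrow0$. Hence \ref{H4} gives
\begin{equation}\label{eq:cont}
J(z,0)=0\quad\Longrightarrow\quad\lim_{z'\to z}\kappa(z,z')=0.
\end{equation}
Set $\bar\beta=\beta/(1-\lambda)$ and $v=V^{1/2}$. By \ref{H1} and Jensen's inequality, for $n\ge1$,
\begin{equation}\label{eq:drift}
R^nV\le\lambda^nV+\bar\beta,\qquad R^nv\le(R^nV)^{1/2}\le\lambda^{1/2}v+\bar\beta^{1/2}.
\end{equation}

\medskip\noindent\textbf{Step 1: one coupling attempt.}
Let $\kappa_n(z)=Q^n\kappa(z_*,z)$. We claim that there is an open ball $B$ centred at $z_*$, of radius at most $1/C_0$, such that
\begin{equation}\label{eq:attempt}
\kappa_n(z)\le C\rme^{-cn^\gamma}\quad(n\ge0),\qquad\sum_{n\ge0}\kappa_n(z)\le\tfrac14,\qquad z\in B.
\end{equation}
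If $C_0d(z_*,z)\le1$, then \ref{H3} and \ref{H4} give
\[
\kappa_n(z)\le\rho^nQ^nW(z_*,z)+\PE_{z_*}[J(Z_n,\rho^n)].
\]
Apply \eqref{eq:H5} with $k=\lfloor n\min(1,\ln(1/\rho))\rfloor$, and use $\kappa_n\le1$ for $n<n_0$. This proves the first bound in a neighbourhood of $z_*$.

Now fix $n$. Let $Z_n^z$ be the state obtained from $z$ with the observations $Y_{0:(n-1)}$ of the chain started at $z_*$. By \ref{H3} and $\ug\le g$,
\[
\kappa_n(z)\le\PE_{z_*}\big[\kappa(Z_n,Z_n^z)\,\one\{d(Z_n,Z_n^z)\le C_0d(z_*,z)\}\big].
\]
By \eqref{eq:cont} and the first part of \ref{H5}, the integrand tends to zero almost surely as $z\to z_*$. Hence $\kappa_n(z)\to0$. By dominated convergence $\sum_n\kappa_n(z)\to0$, and \eqref{eq:attempt} follows.

\medskip\noindent\textbf{Step 2: decomposition at the time of failure.}
Call $f:\Zset\to[0,1]$ a \emph{test function} if it is $1$-Lipschitz, or if $f(z)=\PP_z(Y_{0:\infty}\in A)$ for some measurable $A$. No constant below depends on the test function $f$. Write $f_n=R^nf$ and $\nabla h(z,z')=h(z)-h(z')$. Define
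\begin{align*}
Sh(z,z')&=\int h(\Psi_y(z))\,[g(z;y)-\ug(z,z';y)]\,\nu(\rmd y),\\
S'h(z,z')&=\int h(\Psi_y(z'))\,[g(z';y)-\ug(z,z';y)]\,\nu(\rmd y).
\end{align*}
Both kernels have mass $\kappa$, and
\begin{equation}\label{eq:onestep}
\nabla Rh=Q\nabla h+Sh-S'h.
\end{equation}
Iterating this identity gives
\begin{equation}\label{eq:decomp}
\nabla f_n=Q^n\nabla f+\sum_{k=0}^{n-1}\big(Q^kSf_{n-k-1}-Q^kS'f_{n-k-1}\big).
\end{equation}

We first check that
\begin{equation}\label{eq:rem}
|Q^n\nabla f(z_*,z)|\le C\rme^{-cn^\gamma},\qquad z\in B.
\end{equation}
For Lipschitz $f$, this follows from \ref{H3}. For the second type, note that the laws of $Y_{0:(m-1)}$ under $\PP_z$ and $\PP_{z'}$ dominate a common measure, whose density is the product of the successive values of $\ug$. Its mass is $Q^m1=1-\sum_{j<m}Q^j\kappa$. Therefore $|\nabla f|\le\sum_{j\ge0}Q^j\kappa$ when $A$ is a cylinder, and for all $A$ by a monotone class argument. The left-hand side of \eqref{eq:rem} is then at most $\sum_{j\ge n}\kappa_j(z)$, and \eqref{eq:attempt} applies.

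Let $w=1+\eta v$, with $\eta\in(0,1]$ to be chosen, and put
\[
u_n=\sup_{z,z'}\frac{|\nabla f_n(z,z')|}{w(z)+w(z')}\le\frac12.
\]
If $\xi$ and $\xi'$ are finite measures of equal mass, integration against $\xi\otimes\xi'$ shows that
\begin{equation}\label{eq:equalmass}
|\xi f_n-\xi'f_n|\le u_n\,(\xi w+\xi'w).
\end{equation}
The measures $Q^kS((z_*,z);\cdot)$ and $Q^kS'((z_*,z);\cdot)$ have mass $\kappa_k(z)$. They are bounded above by $R^{k+1}(z_*;\cdot)$ and $R^{k+1}(z;\cdot)$ respectively. We bound the integrals of $v$ against them by the Cauchy--Schwarz inequality and \eqref{eq:drift}. Then \eqref{eq:decomp}--\eqref{eq:equalmass} give, for $z\in B$,
\begin{multline}\label{eq:local}
|\nabla f_n(z_*,z)|\le C\rme^{-cn^\gamma}\\
+\sum_{k=0}^{n-1}u_{n-k-1}\Big[2\kappa_k(z)+\eta\,\kappa_k(z)^{1/2}\big(v(z_*)+v(z)+2\bar\beta^{1/2}\big)\Big].
\end{multline}

\medskip\noindent\textbf{Step 3: a renewal inequality.}
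Let $M_0=4\bar\beta^{1/2}/(1-\lambda^{1/2})$. Take $N$ and $\varepsilon$ from \ref{H2}, for the ball $B$ and the level $M_0^2$. We show that, for a suitable $\eta$, all $n\ge N$ and all $z,z'$,
\begin{equation}\label{eq:renewal}
\frac{|\nabla f_n(z,z')|}{w(z)+w(z')}\le C\rme^{-cn^\gamma}+\sum_{j=1}^np_j(z,z')\,u_{n-j},
\end{equation}
where $0\le p_j\le C\rme^{-cj^\gamma}$ and $\sum_jp_j\le\theta<1$, uniformly in $(z,z')$.

Suppose first that $v(z)+v(z')\ge M_0$. By \eqref{eq:drift},
\[
R^Nv(z)+R^Nv(z')\le\lambda'(v(z)+v(z')),\qquad\lambda'=(1+\lambda^{1/2})/2.
\]
Since $v\ge1$, \eqref{eq:equalmass} gives \eqref{eq:renewal} with the single non-zero weight $p_N=(1+\eta\lambda')/(1+\eta)<1$.

Suppose now that $v(z)+v(z')<M_0$. There are measures $\xi\le R^N(z;\cdot)$ and $\xi'\le R^N(z';\cdot)$ of mass $\varepsilon$ carried by $B$. We have
\begin{align*}
\nabla f_n(z,z')={}&(R^N(z;\cdot)-\xi)f_{n-N}-(R^N(z';\cdot)-\xi')f_{n-N}\\
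&+\int\nabla f_{n-N}(z_*,\zeta)\,(\xi'-\xi)(\rmd\zeta).
\end{align*}
Put $C_1=M_0+2\bar\beta^{1/2}$. By \eqref{eq:equalmass}, the first line is at most $u_{n-N}(2-2\varepsilon+\eta C_1)$ in modulus. For the second line, integrate \eqref{eq:local} against $\xi+\xi'$, noting that $(\xi+\xi')v\le C_1$. By \eqref{eq:attempt}, the resulting coefficient of $u_{n-N-k-1}$ is at most $C\rme^{-ck^\gamma}$. These coefficients sum to at most $\varepsilon+\eta C_2$, where $C_2$ does not depend on $\eta,z,z'$. Choose $\eta$ so that $\eta(C_1+C_2)\le\varepsilon/2$. Dividing by $w(z)+w(z')\ge2$, we obtain \eqref{eq:renewal} with $\sum_jp_j\le1-\varepsilon/4$.

By the uniform bound on the $p_j$, there is $c'\in(0,c)$ such that $\sum_jp_j\rme^{c'j^\gamma}\le(1+\theta)/2$ for all $(z,z')$. Set $\tilde u_n=u_n\rme^{c'n^\gamma}$. Since $n^\gamma\le j^\gamma+(n-j)^\gamma$, \eqref{eq:renewal} gives
\[
\tilde u_n\le C+\frac{1+\theta}2\,\max_{i<n}\tilde u_i,\qquad n\ge N.
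\]
Hence $(\tilde u_n)$ is bounded, and for every test function,
\begin{equation}\label{eq:osc}
|R^nf(z)-R^nf(z')|\le C\rme^{-cn^\gamma}\,(V(z)+V(z')).
\end{equation}

\medskip\noindent\textbf{Step 4: existence.}
Integrating \eqref{eq:osc} against $R(z_*;\rmd z')$ shows that the distances $\dbl(R^n(z_*;\cdot),R^{n+1}(z_*;\cdot))$ are summable. On a complete separable space, $\dbl$ is complete and metrizes weak convergence \cite[Chapter~11]{dudley}. Thus $R^n(z_*;\cdot)$ converges weakly to a probability measure $\pi$.

The sets $\{d(\cdot,D_i)<\rme^{-k}\}$ are open. By Fubini's theorem, the portmanteau theorem and Fatou's lemma, for every $k$,
\[
\int J(z,0)\,\pi(\rmd z)\le\liminf_{n\to\infty}\PE_{z_*}[J(Z_n,\rme^{-k})]\le C\rme^{-ck^\gamma}.
\]
So $J(\cdot,0)=0$, $\pi$-a.e. For a Lipschitz test function $f$, \eqref{eq:onestep} and \ref{H3} give
\begin{equation}\label{eq:feller}
|\nabla Rf|\le C_0\,d+\kappa.
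\end{equation}
By \eqref{eq:cont}, the bounded function $Rf$ is continuous at $\pi$-almost every point. Hence $\pi Rf=\lim_nR^{n+1}f(z_*)=\pi f$, and $\pi$ is invariant.

\medskip\noindent\textbf{Step 5: uniqueness and mixing.}
Let $\pi'$ be any invariant probability measure. By \eqref{eq:drift}, $\pi'(V\wedge M)\le\pi'((\lambda^nV+\bar\beta)\wedge M)$. Letting $n$ and then $M$ tend to infinity gives $\pi'V\le\bar\beta$. Integrating \eqref{eq:osc} against $\pi'(\rmd z')$ now shows that $\pi'=\pi$, and proves Definition~\ref{def:erg}(ii).

The chain $(Z_k,Y_k)$ has the unique invariant law $\pi\otimes G$, so it is ergodic \cite[Section~5.2]{dmps}. Finally, given $(Z_k,Y_k)_{k\le0}$, the sequence $Y_{n:\infty}$ has the law of $Y_{(n-1):\infty}$ under $\PP_{Z_1}$. Hence $\beta_Y(n)\le C\,\pi V\,\rme^{-c(n-1)^\gamma}$. \qed

\subsection{Proof of Corollary~\ref{cor:sdr}}\label{sec:proof:sdr}

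In \cite{sdr}, $g(z;\cdot)$ depends only on the current hidden entry $x$ of $z$, and (A-3) is the requirement on $\Xset$ and $\Uset$ made in Definition~\ref{def:odm}. We take $\mu=0$, so that \ref{H5} holds with $\gamma=1$.

\emph{Contraction.} Let $\tilde\Psi_u$ be the update of the state by the input $u\in\Uset$, so that $\Psi_y=\tilde\Psi_{\Upsilon(y)}$. Let $\ell_n$ be the supremum of the Lipschitz constants of the compositions of $n$ such maps. Condition (A-4) gives $\ell_1<\infty$ and $\ell_n\to0$ \cite[Section~4.1]{sdr}. The sequence $(\ell_n)$ is submultiplicative, so it decays geometrically. Thus \ref{H3} holds for any $\ug$.

\emph{Coupling.} Condition (A-8) provides a function $\alpha$, probability densities $\hat g(x,x';\cdot)$ and a function $W_\Xset$ with $W_\Xset(x,\cdot)$ locally bounded, such that
\[
\alpha(x,x')\,\hat g(x,x';y)\le g(x;y)\wedge g(x';y),\qquad1-\alpha\le d_\Xset\,W_\Xset.
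\]
Let $\hat R$ be the Markov kernel that moves two copies with a common observation drawn from $\hat g$. It is shown at the end of \cite[Section~4.2]{sdr} that (A-8) also provides a function $\bar W$ on $\Zset^2$, with $\bar W(z,z')\ge W_\Xset(x,x')$ and $\bar W(z,\cdot)$ locally bounded, such that
\[
\lim_{\zeta\to\infty}\limsup_{n\to\infty}\frac1n\ln\sup_{\Zset^2}\frac{\hat R^n\bar W}{\bar W^\zeta}\le0.
\]
Take $\ug=\alpha\hat g$ and $W(z,z')=W_\Xset(x,x')$. Then $\kappa=1-\alpha$ and $Q\le\hat R$. For any $\rho_1\in(1,1/\rho)$, there is $\zeta$ such that $Q^nW\le\rho_1^n\bar W^\zeta$ for all large $n$. Hence \ref{H4} holds for any $z_*$. By \eqref{eq:cont} and \eqref{eq:feller}, $R$ is weak Feller.

\emph{Drift.} Condition (A-6) provides $V_\Xset\geq0$ on $\Xset$, and a function $V_1$ on $\Zset$ with compact sublevel sets and $V_1(z)\ge V_\Xset(x)$, such that
\[
\lim_{n\to\infty}\lim_{M\to\infty}\sup_z\frac{\PE_z[V_\Xset(X_n)]}{M+V_1(z)}=0.
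\]
(As $\Yset$ has no topology, the compactness asked of $\{V_\Yset\le M\}$ in (A-6) is read as that of $\{V_\Uset\le M\}$.) The proof of \cite[Lemma~13]{sdr} shows from (A-6) alone that $R^nV_1(z)\le2\sum_{k<p\vee q}\PE_z[V_\Xset(X_{n-k})]$ for large $n$. Hence there are $m$ and constants $\beta_n$ with $R^nV_1\le V_1/2+\beta_n$ for all $n\ge m$. Lemma~\ref{lem:drift}, applied to $f=R^mV_1$, gives \ref{H1} with $V\ge R^mV_1$. In particular, $\pi V<\infty$ implies $\pi V_1<\infty$ for an invariant $\pi$, which gives the moment statement of \cite[Theorem~8]{sdr}.

\emph{Reachability.} Condition (A-7) states that $g>0$, and that either $\nu$ has an atom $y_0$ or $\psi$ is continuous. Let $u_0=\Upsilon(y_0)$ in the first case, and let $u_0$ be a point of the support of $\nu\circ\Upsilon^{-1}$ in the second. The map $\tilde\Psi_{u_0}$ has a fixed point $z_*$ that attracts bounded sets uniformly.

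Fix $M$ and an open ball $B$ centred at $z_*$. Choose $N$ such that $\tilde\Psi_{u_0}^N$ maps the compact set $F=\{V_1\le2M\}$ into $B$. For each $z\in F$, the sequences $y_{0:(N-1)}$ that lead $z$ into $B$ have positive $\nu^{\otimes N}$-measure, so $R^N(z;B)>0$. By the weak Feller property, $R^N(\cdot;B)$ is lower semicontinuous, and it is therefore bounded away from zero on $F$. If $V(z)\le M$, Markov's inequality gives $R^m(z;F)\ge1/2$. Thus \ref{H2} holds at time $m+N$. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}\label{sec:proof:ball}

We consider the tree of observation sequences that bring $X_m$ very close to a given point. If one of its paths branches too often, then $1/\tau$ is very close to a root of a polynomial from a list fixed in advance. Otherwise the tree is so thin that the model is unlikely to follow it. In Steps~1 and~2, constants depend only on $\Upsilon$ and on the coefficients.

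\medskip\noindent\textbf{Step 1: words.}
Fix $m\ge p$. A \emph{word} is a sequence $\bw=(r_t,\iota_t)_{0\le t<m}$ with $r_t\in\{1,\dots,K\}$, in which each input $\iota_t$ has the form $\omega_{r_t}+\sum_jb_{r_t,j}\Upsilon(y_j)$ for some integers $0\le y_1,\dots,y_q\le\rme^m$. There are at most $\rme^{Cm^2}$ words, and $|\iota_t|\le\rme^{Cm}$.

Let $A_r$ be the companion matrix with first row $(a_{r,1},\dots,a_{r,p})$ and ones below the diagonal. It is invertible because $a_{r,p}\ne0$. Let $\be=(1,0,\dots,0)^\top$ and $\Phi_t=A_{r_{t-1}}\cdots A_{r_0}$. For a word $\bw$, define
\[
\alpha(\bw)=\be^\top\Phi_m,\qquad\mathbf f_t(\bw)=\Phi_{t+1}^{-1}\be,\qquad h_t(\bw)=\alpha(\bw)\,\mathbf f_t(\bw),
\]
and the polynomial
\[
P_\bw(\sigma)=\sum_{t=0}^{m-1}h_t(\bw)\,\iota_t\,\sigma^{t+1}.
\]
None of these objects depends on $\tau$. The norms of $\alpha$, $\mathbf f_t$ and $h_t$ are at most $\rme^{Cm}$, and $\mathbf f_t$ depends only on $r_{0:t}$.

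Suppose that \eqref{eq:switch} is run with the regimes and inputs of $\bw$, and put $\sigma=1/\tau$. The vectors $\mathbf x_t=(\sigma^tX_t,\dots,\sigma^{t-p+1}X_{t-p+1})^\top$ satisfy $\mathbf x_{t+1}=A_{r_t}\mathbf x_t+\sigma^{t+1}\iota_t\be$. Hence
\begin{equation}\label{eq:poly}
\sigma^mX_m=\alpha(\bw)\,\mathbf x_0+P_\bw(\sigma).
\end{equation}

There is a constant $C_\star$ such that, for every word, any $p$ consecutive times in $\{0,\dots,m-1\}$ include a time $t$ with
\begin{equation}\label{eq:visible}
|h_t(\bw)|\ge\rme^{-C_\star m}.
\end{equation}
Indeed, for $p\le n\le m$ and $0\le j<p$, the number $h_{n-1-j}$ is the product of the row $\be^\top\Phi_m\Phi_n^{-1}$ with the column $A_{r_{n-1}}\cdots A_{r_{n-j}}\be$. The row has norm at least $\rme^{-Cm}$. The column has entry $1$ in position $j+1$ and zeros below it. So the $p$ columns form a unit triangular matrix with bounded entries, whose inverse is bounded too. We call a time $t$ satisfying \eqref{eq:visible} \emph{visible} for $\bw$.

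\medskip\noindent\textbf{Step 2: combs.}
Let $L=p+2$. A tuple of words $(\bw^1,\dots,\bw^L)$ is a \emph{comb} if there are a word $\bw^0$ and times $t_1<\dots<t_L$ such that, for each $j\ge1$:
\begin{itemize}
\item $\bw^j$ and $\bw^0$ have the same regimes at times $t\le t_j$ and the same inputs at times $t<t_j$;
\item $|\iota_{t_j}(\bw^j)-\iota_{t_j}(\bw^0)|\ge\rme^{-m}$;
\item $t_j$ is visible for $\bw^j$.
\end{itemize}
For each comb, fix $\chi\in\rset^L$ with $|\chi|_\infty=1$ that solves the $p+1$ linear equations
\begin{equation}\label{eq:chi}
\sum_{i=1}^L\chi_i=0,\qquad\sum_{i=1}^L\chi_i\,\alpha(\bw^i)=0.
\end{equation}
The \emph{polynomial of the comb} is $P=\sum_i\chi_iP_{\bw^i}$. We claim that it has a coefficient of modulus at least $\rme^{-Cm}$.

Define an $L\times L$ matrix by
\[
\mathbf M_{ji}=h_{t_j}(\bw^i)\,\iota_{t_j}(\bw^i)-\alpha(\bw^i)\,\mathbf f_{t_j}(\bw^0)\,\iota_{t_j}(\bw^0).
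\]
By \eqref{eq:chi}, the coefficient of $\sigma^{t_j+1}$ in $P$ equals $(\mathbf M\chi)_j$. For $i\ge j$ we have $\mathbf f_{t_j}(\bw^0)=\mathbf f_{t_j}(\bw^i)$, and so
\[
\mathbf M_{ji}=h_{t_j}(\bw^i)\,\big(\iota_{t_j}(\bw^i)-\iota_{t_j}(\bw^0)\big).
\]
This vanishes for $i>j$, and has modulus at least $\rme^{-(C_\star+1)m}$ for $i=j$. All entries of $\mathbf M$ are at most $\rme^{Cm}$ in modulus, and $L$ is fixed. By Cramer's rule $\|\mathbf M^{-1}\|\le\rme^{Cm}$, which proves the claim.

\medskip\noindent\textbf{Step 3: the exceptional set.}
Let $\mathcal R_m$ be the set of complex roots of the polynomials of all combs of words of length $m$. It has at most $\rme^{Cm^2}$ elements. Define
\[
E=\big\{\tau>0:\ \operatorname{dist}(1/\tau,\mathcal R_m)<\rme^{-m^3}\text{ for infinitely many }m\big\}.
\]
The series $\sum_m\rme^{Cm^2-\delta m^3}$ converges for every $\delta>0$, and inversion is locally bi-Lipschitz. Hence $E$ has Hausdorff dimension zero.

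From now on $\tau\notin E$, $\sigma=1/\tau$, and $m$ is large. Every $\zeta\in\mathcal R_m$ then satisfies
\[
1+|\zeta|\le1+\sigma+|\sigma-\zeta|\le(2+\sigma)\,\rme^{m^3}|\sigma-\zeta|.
\]
The coefficients of a polynomial with leading coefficient $a$ and roots $\zeta_i$ are bounded by $|a|\prod_i(1+|\zeta_i|)$. The polynomial $P$ of any comb has degree at most $m$, so Step~2 gives
\begin{equation}\label{eq:lower}
|P(\sigma)|\ge\rme^{-m^4-Cm}>L\,\sigma^m\rme^{-2m^4}.
\end{equation}

\medskip\noindent\textbf{Step 4: proof of \ref{it:ball}.}
Fix $x\in\rset$, and fix a state $z$ whose $\Uset$-entries have the form $\Upsilon(y)$ with $y\le\rme^m$. Starting from $z$, each sequence $y_{0:(m-1)}$ with entries at most $\rme^m$ determines a word. Let $\mathcal S$ be the set of those sequences for which $|X_m-x|\le\rme^{-2m^4}$.

The words of $\mathcal S$ contain no comb. Indeed, by \eqref{eq:poly} and \eqref{eq:chi}, the polynomial of such a comb would satisfy
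\[
|P(\sigma)|=\sigma^m\Big|\sum_i\chi_i\,(X_m(\bw^i)-x)\Big|\le L\,\sigma^m\rme^{-2m^4},
\]
in contradiction with \eqref{eq:lower}.

For a prefix $y_{0:(t-1)}$, let $\mathcal I(y_{0:(t-1)})$ be the set of values $\Upsilon(y'_t)$, where $y'\in\mathcal S$ extends the prefix and $t$ is visible for the word of $y'$. Call the prefix \emph{wide} if this set contains both $\Upsilon(y^0)$ and $\Upsilon(y^1)$.

A sequence $y\in\mathcal S$ has at most $p+1$ wide prefixes. To see this, let $y_{0:(t-1)}$ be wide. Then it has an extension $y'\in\mathcal S$ for which $t$ is visible and
\[
|\Upsilon(y'_t)-\Upsilon(y_t)|\ge\tfrac12|\Upsilon(y^1)-\Upsilon(y^0)|.
\]
The sequences $y$ and $y'$ produce the same states $Z_0,\dots,Z_t$. So they have the same regimes up to time $t$ and the same inputs before time $t$. Their inputs at time $t$ differ by $b_{r_t,1}(\Upsilon(y'_t)-\Upsilon(y_t))$, whose modulus exceeds $\rme^{-m}$ for large $m$. Thus $p+2$ wide prefixes would give a comb, with $\bw^0$ the word of $y$.

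Define an $\mcf_t$-measurable letter $Y_t^\dagger\in\{y^0,y^1\}$ as follows. If $Y_{0:(t-1)}$ is not wide, choose it so that $\Upsilon(Y_t^\dagger)\notin\mathcal I(Y_{0:(t-1)})$. Otherwise take $y^0$. Consider the first $\lfloor m/p\rfloor$ consecutive blocks of $p$ times. On the event $\{Y_{0:(m-1)}\in\mathcal S\}$, each block contains a visible time $t$, and $Y_t\ne Y_t^\dagger$ at that time unless $Y_{0:(t-1)}$ is wide. So $Y$ agrees with $Y^\dagger$ throughout at most $p+1$ blocks. Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:window}
\PP_z(Y_{0:(m-1)}\in\mathcal S)\le CV(z)\rme^{-cm},
\end{equation}
with constants that do not depend on $x$, $z$ or $m$.

Now let $z$ be arbitrary and $n\ge m+q$. By \ref{S2} and \eqref{eq:drift}, the probability that one of $Y_{n-m-q},\dots,Y_{n-1}$ exceeds $\rme^m$ is at most $C(m+q)V(z)\rme^{-sm}$. Applying \eqref{eq:window} at time $n-m$ through the Markov property, we get
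\[
\PP_z\big(|X_n-x|\le\rme^{-2m^4}\big)\le CV(z)\rme^{-cm}.
\]
For large $k$, take $m=\lfloor(k/2)^{1/4}\rfloor$, so that $n\ge k\ge m+q$. The remaining values of $k$ are covered by enlarging $C$. This proves \eqref{eq:ball}.

\medskip\noindent\textbf{Step 5: proof of \ref{it:exist}.}
By \eqref{eq:drift}, the averages $n^{-1}\sum_{t<n}R^t(z;\cdot)$ are tight. Let $\pi$ be a weak limit point. By \eqref{eq:ball} and the portmanteau theorem, the hidden entries have no atoms under $\pi$. So $\pi$-almost every state has no hidden entry in $\mathsf N$. At such a state every $\Psi_y$ is continuous and $G$ is continuous in total variation. Hence $Rf$ is continuous there for every bounded continuous $f$. Passing to the limit in the averages gives $\pi Rf=\pi f$. \qed

\subsection{Proof of Theorem~\ref{thm:ingarch}}\label{sec:proof:ingarch}

We first check all the assumptions of Theorem~\ref{thm:main} other than \eqref{eq:H5}. This part uses only \eqref{eq:stab}.

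\emph{Drift.} By \ref{G1}, $RV_0\le CV_0$. Since $a_{r,1}$ and $b_{r,1}$ are positive, $X_{t+1}\ge c\,(X_t+Y_t)$. Hence $V_0(Z_t)\le CX_t$ for $t\ge p+q$. The event $\{r_t<K\}$ belongs to $\mcf_{t-k_0}$, and $X_{t-k_0}$ is bounded on it. Therefore $\PE_z[X_{t+1}\one\{r_t<K\}]\le C$ for $t\ge2p+q$. For these $t$, the means $m_t=\PE_z[X_t]$ satisfy
\[
m_{t+1}\le C+\sum_{i=1}^p\tau^ia_{K,i}\,m_{t+1-i}+\sum_{j=1}^qb_{K,j}\,m_{t+1-j}.
\]
By \eqref{eq:stab} and \ref{G1}, it follows that $R^nV_0\le C(\rme^{-cn}V_0+1)$. Lemma~\ref{lem:drift} gives \ref{H1} with $V_0\le V\le CV_0$. Then \ref{G1} gives \ref{S2}, and \ref{G2} gives \ref{S1} for any two distinct letters.

\emph{Coupling.} Let $x$ and $x'$ be the current hidden entries of $z$ and $z'$, and take
\[
\ug(z,z';y)=\one\{r(z)=r(z')\}\,\big(g(x;y)\wedge g(x';y)\big).
\]
Two trajectories with the same observations have the same $\Uset$-entries after $q-1$ steps. If they also have the same regimes, the first inequality in \eqref{eq:stab} then contracts their distance by a fixed factor every $p$ steps. This is \ref{H3}.

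We use two kinds of jump sets. Each threshold $\vartheta$ gives the set of states whose hidden entry of lag $k_0$ equals $\vartheta$, with weight one. Each $\vartheta\in\Xset$ gives the set $\{x=\vartheta\}$, with weight $\mu_G(\rmd\vartheta)$. By \ref{G3}, \ref{H4} holds with $W=L_G$.

\emph{Choice of $z_*$.} Define $(H_k)$ by
\[
\sum_{k\ge0}H_k\zeta^k=\frac{\sum_jb_{K,j}\,\zeta^{j-1}}{1-\sum_i\tau^ia_{K,i}\,\zeta^i}.
\]
Then $0<H_k\le C\rme^{-ck}$. Choose an integer $\bar y\geq1$ such that $\bar y\min_rb_{r,1}$ exceeds every threshold. Given $y_{-1},y_{-2},\ldots\in\{\bar y,\bar y+1\}$, put
\[
x_t=\frac{\omega_K}{1-\sum_i\tau^ia_{K,i}}+\sum_{k\ge0}H_k\,y_{t-1-k}\quad(t\le0),\qquad z_*=(x_{(1-p):0},\,y_{(1-q):(-1)}).
\]
The sequence $(x_t)$ is a bounded trajectory of the model that stays in regime $K$. Now start from any state in a bounded set and feed in $y_{-N},\dots,y_{-1}$. After $p$ steps the regime is $K$, and it remains so. The final state is therefore within $C\rho^N$ of $z_*$. By \ref{G2}, the probability of these observations is bounded below on the bounded set. This proves \ref{H2}.

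We next select $(y_{-k})$ so that the first part of \ref{H5} holds. Fix $n>-p$, and fix the regimes and observations at the times $0\le t<n$. The resulting value of $X_n$, started from $z_*$, is a constant plus a convergent series $\sum_kc_ky_{-k}$, with $c_k>0$ for all large $k$. Draw the $y_{-k}$ independently and uniformly in $\{\bar y,\bar y+1\}$. By the Littlewood--Offord inequality \cite{erdos}, a sum of $j$ such terms with $c_k\neq0$ takes any given value with probability at most $2^{-j}\binom{j}{\lfloor j/2\rfloor}$. So the series has no atoms.

There are countably many choices of $n$, regimes and observations. Hence, for almost every draw, all the corresponding values avoid the thresholds and the atoms of $\mu_G$. We fix such a draw. Then $J(Z_n,0)=0$, $\PP_{z_*}$-a.s., for all $n\ge0$.

Finally, \eqref{eq:ball} with some exponent $\gamma$ implies \eqref{eq:H5} with the same exponent, by Fubini's theorem. For the thresholds, it is applied with $(n-k_0,k-k_0)$ in place of $(n,k)$. It remains to establish \eqref{eq:ball} in each of the three cases.

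\begin{proof}[Proof of \ref{it:generic}]
This is Theorem~\ref{thm:ball}\ref{it:ball}.
\end{proof}

In the other two cases, let $\Delta\ge2$ be a common denominator of the rational numbers in the statement. We prove that, for all large $m$ and all $z$ and $x$,
\begin{equation}\label{eq:rat}
\PP_z\big(|X_m-x|<\tfrac12\Delta^{-m}\big)\le CV(z)\rme^{-cm}.
\end{equation}
With $m=\lfloor k/(2\ln\Delta)\rfloor$, the Markov property at time $n-m$ then gives \eqref{eq:ball} with $\gamma=1$. We write $|\cdot|_\wp$ for the $\wp$-adic absolute value attached to a prime $\wp$.

\begin{proof}[Proof of \ref{it:rat1}]
Here $X_m$ is the sum of a function of $z$ and of $\Sigma=\sum_{k<m}H_kY_{m-1-k}$. Since $\Delta^{k+1}H_k\in\zset$, we have $\Sigma\in\Delta^{-m}\zset$. The event in \eqref{eq:rat} therefore forces $\Sigma$ to take a single rational value $\Sigma_0$.

By the product formula, $\prod_{\wp\mid\Delta}|H_{m-1}|_\wp\ge1/H_{m-1}$. So for large $m$, some prime $\wp$ dividing $\Delta$ satisfies $|H_{m-1}|_\wp\ge\rme^{cm}$. By the linear recursion for $(H_k)$, the running maximum $M_k=\max_{j\le k}|H_j|_\wp$ satisfies $M_k\le CM_{k-1}$. Hence at least $cm$ indices $1\le k<m$ satisfy $|H_k|_\wp>M_{k-1}$.

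For such an index, put $t=m-1-k$. The equality $\Sigma=\Sigma_0$ implies
\[
\Big|H_kY_t+\sum_{k<j<m}H_jY_{m-1-j}-\Sigma_0\Big|_\wp<|H_k|_\wp.
\]
Given $\mcf_t$, this cannot hold both for $Y_t=0$ and for $Y_t=1$. Let $Y_t^\dagger$ be a value for which it fails. Lemma~\ref{lem:blocks}, with blocks of length one and $L=0$, gives \eqref{eq:rat}.
\end{proof}

\begin{proof}[Proof of \ref{it:rat2}]
Write $a_r=\tau a_{r,1}$, $b_r=b_{r,1}$ and $\iota_t=\omega_{r_t}+b_{r_t}Y_t$. The prime $\wp$ of the statement satisfies $|a_K|_\wp>1$, and $|a_r|_\wp\ge1$ for all $r$. We have $X_m=AX_0+\Sigma$, where $A=\prod_{t<m}a_{r_t}$ and $\Sigma\in\Delta^{-m}\zset$. Since $A$ takes at most $(m+1)^K$ values, the event in \eqref{eq:rat} is covered by that many events of the form $\{A=A_0,\ \Sigma=\Sigma_0\}$.

Fix one of them, and define the adapted rational sequence
\[
\Xi_0=-\Sigma_0/A_0,\qquad\Xi_{t+1}=a_{r_t}\Xi_t+\iota_t.
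\]
On the event, $\Xi_m=0$. By backward induction, $|\Xi_t|_\wp\le\Lambda$ for all $t\le m$, where $\Lambda=\max_r(|\omega_r|_\wp\vee|b_r|_\wp)$.

Choose $j$ with $|b_Ka_K^j|_\wp>\Lambda$. Starting at time $t$, consider the two blocks $(\bar y,y,\bar y,\dots,\bar y)$ of length $j+2$, with $y\in\{\bar y,\bar y+1\}$. After its first letter, each block keeps the chain in regime $K$. The two resulting values of $\Xi_{t+j+2}$ thus differ by $b_Ka_K^j$. So one of the blocks, which can be selected from $\mcf_t$, gives $|\Xi_{t+j+2}|_\wp>\Lambda$. If $t+j+2\le m$, that block cannot occur on the event. Apply Lemma~\ref{lem:blocks} with $L=0$ to the multiples $t$ of $j+2$ in this range. A union bound over the $(m+1)^K$ events gives \eqref{eq:rat}.
\end{proof}

\section{Useful Lemmas}\label{sec:lemmas}

The first lemma is the standard passage from an $m$-step drift condition to a one-step condition.

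\begin{lemma}\label{lem:drift}
Let $f\ge0$ be measurable, with $R^jf$ finite for $0\le j<m$. Suppose that $R^mf\le\lambda_0f+\beta_0$ with $\lambda_0\in(0,1)$. Then $V=1+\sum_{j<m}\lambda_0^{-j/m}R^jf$ satisfies \ref{H1}.
\end{lemma}

\begin{proof}
We have $R(V-1)=\lambda_0^{1/m}\big(V-1-f+\lambda_0^{-1}R^mf\big)\le\lambda_0^{1/m}(V-1+\beta_0/\lambda_0)$.
\end{proof}

The second lemma says that a count model cannot keep avoiding prescribed blocks of observations, even when these are chosen in view of the past.

\begin{lemma}\label{lem:blocks}
Assume \ref{H1} and \ref{S1}. Let $l\ge1$ and $L\ge0$ be integers, and let $\delta>0$. There are $C,c>0$ with the following property. Let $T\subset\{0,\dots,m-1\}$ have at least $\delta m$ elements, at mutual distances at least $l$. Let $Y_t^\dagger\in\{y^0,y^1\}$ be $\mcf_t$-measurable for every $t$. Let $N^\dagger$ be the number of $t\in T$ such that $Y_{t:(t+l-1)}=Y^\dagger_{t:(t+l-1)}$. Then, for all $z$,
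\[
\PP_z(N^\dagger\le L)\le C\,V(z)\,\rme^{-cm}.
\]
\end{lemma}

\begin{proof}
Put $\lambda_1=(1+\lambda)/2$, and choose $\Lambda\ge1$ such that $\lambda_1^{\delta/2}\rme^{\beta/\Lambda}<1$. By \ref{H1}, $R(V+\Lambda)\le\rme^{\beta/\Lambda}(V+\Lambda)$ everywhere. For $M$ large enough, we also have $R(V+\Lambda)\le\lambda_1(V+\Lambda)$ on $\{V>M\}$. Let $O_n$ be the number of $t<n$ with $V(Z_t)>M$. Then
\[
(V(Z_n)+\Lambda)\,\lambda_1^{-O_n}\rme^{-n\beta/\Lambda}
\]
is a supermartingale. Markov's inequality gives $\PP_z(O_m\ge\delta m/2)\le2V(z)\rme^{-cm}$.

For $i=0,1$, we have $g(z;y^i)\,V(\Psi_{y^i}(z))\le RV(z)$. By \ref{S1}, $\Psi_{y^i}$ thus maps each sublevel set of $V$ into another one. Hence there is $\varepsilon>0$ such that, on $\{V(Z_t)\le M\}$,
\[
\PP_z\big(Y_{t:(t+l-1)}=Y^\dagger_{t:(t+l-1)}\mid\mcf_t\big)\ge\varepsilon.
\]
Let $N'$ be the number of $t\in T$ with $V(Z_t)\le M$. The blocks are disjoint, so successive conditioning gives $\PE_z[2^{-N^\dagger}(1-\varepsilon/2)^{-N'}]\le1$. On $\{O_m<\delta m/2\}$ we have $N'\ge\delta m/2$. Therefore
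\[
\PP_z(N^\dagger\le L,\ O_m<\delta m/2)\le2^L(1-\varepsilon/2)^{\delta m/2},
\]
and the lemma follows.
\end{proof}

\end{document}
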